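\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,geometry}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{appxlem}{Lemma}[section]

\newcommand{\DL}{\mathit{DL}}
\newcommand{\Rd}{R_{\mathrm{dnf}}}
\newcommand{\Rc}{R_{\mathrm{cnf}}}
\newcommand{\Min}{\operatorname{Min}}
\newcommand{\tp}{\operatorname{tp}}
\newcommand{\asym}{\approx^?_{\downarrow}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\example}{\medskip\noindent\underline{\bf Example}: }

\title{Asymmetric Unification modulo Distributive Lattices\\ is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ravishankar, Gero and Narendran showed that asymmetric unification can be NP-hard for a theory whose disunification problem is in P, and that a change of termination ordering can make an NP-hard asymmetric unification problem easy. We show that the gap between the two problems reaches undecidability already for the equational theory of a two-element algebra, and that there no ordering helps. The theory is that of distributive lattices. Its disunification problem is NP-complete without free constants and in NEXPTIME with them. Its asymmetric unification problem is undecidable for every AC-convergent rewrite system over $\{\wedge,\vee\}$ that presents the theory. This holds for problems without constants in which all equations but one are symmetric and the remaining one is fixed. The problem is decidable if only one of the two lattice operations occurs in the terms that have to stay irreducible.
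\end{abstract}

\section{Introduction and Motivation}

This paper asks how far apart two extensions of equational unification can be for a classical theory. Asymmetric unification~\cite{Erbatur} adds the demand that certain terms stay irreducible, and disunification~\cite{BS} adds the demand that certain terms stay different. Ravishankar, Gero and Narendran~\cite{RGN} showed that either problem can be in P while the other is NP-hard. One of their examples is exclusive or, the theory of a two-element algebra. They also gave a theory whose asymmetric unification problem is NP-complete under one symbol ordering and in P under another. Erbatur et al.~\cite{Erbatur} had shown earlier, with a rewrite system built for the purpose, that asymmetric unification can be undecidable when unification is decidable. For familiar theories the known results are decision procedures. They cover exclusive or~\cite{Erbatur}, one-sided distributivity~\cite{MMN} and exclusive or with a homomorphism~\cite{RGN,Lynch}.

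We replace exclusive or by \emph{and} and \emph{or}. The resulting theory, that of distributive lattices, is one of the original examples of completion modulo associativity and commutativity (AC)~\cite{PS}. Its usual rewrite system computes disjunctive normal forms. Without constants, unification is trivial and disunification is NP-complete (Theorem~\ref{thm:dis}). We prove the following.
\begin{itemize}
\item Adding one fixed asymmetric equation to unification problems without constants makes solvability undecidable (Theorem~\ref{thm:main}).
\item The same is true for every AC-convergent presentation of the theory over $\{\wedge,\vee\}$, whatever ordering is used to obtain it (Theorem~\ref{thm:every}).
\item For each such presentation, solvability is decidable if the right-hand sides of the asymmetric equations use only $\wedge$, or use only $\vee$ (Theorem~\ref{thm:one}).
\end{itemize}
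To our knowledge, asymmetric unification was not known to be undecidable for the theory of any finite algebra. Two elements and one asymmetric equation are the least that can give such a result. No finite algebra separates the two problems in the opposite way with respect to decidability, since its disunification problem is always decidable. The facts about disunification are routine and are included for comparison. Decision procedures for unification in bounded distributive lattices were given by Sofronie-Stokkermans~\cite{SS}.

The closest work in method is on Medvedev's logic, which Almeida and Knudstorp~\cite{AK} and Pawlowski~\cite{Paw} recently proved undecidable by encoding periodic tilings in finite power sets. Our reduction has the same skeleton. In particular, \cite{Paw} already codes positions by omitted elements, and generates cycles of rows and columns by repeatedly adding a block of elements and passing to a subset. There the blocks are kept apart by labels on singletons, which the logic can describe because it has negation. Lattice terms have no negation, and irreducible joins by themselves give a decidable problem. What we show is that irreducible meets supply the missing separation. Our proofs do not rely on the results of~\cite{AK,Paw}.

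\section{Notations and Preliminaries: Distributive Lattices, Normal Forms}

We use the terminology of~\cite{BN}. An \emph{atom} is a variable or a free constant. Terms are built from atoms with the binary symbols $\wedge$ and $\vee$; there are no symbols for $0$ and $1$. By $AC$ we mean associativity and commutativity of both symbols.

\medskip\noindent
\underline{\bf Distributive Lattices}:
The theory $\DL$ of distributive lattices consists of the identities that hold in $(\{0,1\},\wedge,\vee)$. A \emph{point} is a finite set $S$ of atoms. It \emph{satisfies} a term $t$, written $S\models t$, if $t$ has value $1$ when exactly the atoms in $S$ have value $1$. Thus $s\approx_{\DL}t$ if and only if the same points satisfy $s$ and $t$. If $S\models t$, then every point containing $S$ satisfies $t$. We write $\Min(t)$ for the finite, nonempty set of minimal points that satisfy $t$.

A \emph{monomial} is a meet of one or more distinct atoms. The monomial with set of atoms $S$ is written $\bigwedge S$. A \emph{reduced DNF} is a join $\bigwedge S_1\vee\dots\vee\bigwedge S_h$, $h\geq1$, in which $S_i\not\subseteq S_j$ whenever $i\neq j$. We use two standard facts. Every term $t$ is equivalent to exactly one reduced DNF up to $AC$, namely the one whose sets $S_i$ are the members of $\Min(t)$. Every nonconstant monotone Boolean function of finitely many atoms is defined by a term.

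\medskip\noindent
\underline{\bf Presentations}:
A \emph{presentation} of $\DL$ is a rewrite system $R$ over the signature $\{\wedge,\vee\}$ such that $R\cup AC$ axiomatizes $\DL$ and rewriting with $R$ on $AC$-classes is terminating and confluent. A term is \emph{irreducible} if no term $AC$-equal to it can be rewritten. Once the usual extension rules~\cite{PS} are added, these are the normal forms for rewriting with $AC$-matching.

The standard presentation $\Rd$ is
\begin{align*}
x\wedge(y\vee z)&\rightarrow(x\wedge y)\vee(x\wedge z) & x\wedge x&\rightarrow x\\
x\vee(x\wedge y)&\rightarrow x & x\vee x&\rightarrow x.
\end{align*}
For termination, interpret $x\wedge y$ as $xy$ and $x\vee y$ as $x+y+1$ over the integers greater than $1$. The rules are valid in $\DL$ and the irreducible terms are exactly the reduced DNFs, so $\Rd$ is indeed a presentation. Exchanging $\wedge$ and $\vee$ gives a second presentation $\Rc$, whose irreducible terms we call \emph{reduced CNFs}.

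\section{Asymmetric Unification}

\begin{defn}
Let $R$ be a presentation of $\DL$. An \emph{asymmetric unification problem} is a finite set of symmetric equations $s\approx^?t$ and asymmetric equations $s\asym t$. A substitution $\sigma$ solves it modulo $R$ if $\sigma(s)\approx_{\DL}\sigma(t)$ for all its equations and $\sigma(t)$ is irreducible for all its asymmetric equations.
\end{defn}

Symmetric equations are only a convenience, since $s\approx^?t$ can be replaced by $s\asym z$ and $t\asym z$ with a new variable $z$. We may always assume that $\sigma$ is \emph{normalized}, that is, maps each variable to an irreducible term. We abbreviate the symmetric equation $s\wedge t\approx^?s$ by $s\leq t$. It says that every point satisfying $\sigma(s)$ satisfies $\sigma(t)$.

The \emph{new atoms} of a solution are the atoms that occur in the values of the problem's variables and are not constants of the problem. After renaming, we may assume that they are variables. Up to $AC$ there are finitely many irreducible terms over a finite set of atoms. A computable bound on the number of new atoms therefore yields a decision procedure.

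\begin{lem}\label{lem:irr}
Let $t_1,\dots,t_h$, $h\geq2$, be irreducible modulo $\Rd$.
\begin{itemize}
\item[(a)] $t_1\wedge\dots\wedge t_h$ is irreducible if and only if the $t_i$ are monomials with pairwise disjoint sets of atoms.
\item[(b)] $t_1\vee\dots\vee t_h$ is irreducible if and only if, for all $i\neq j$, no member of $\Min(t_i)$ satisfies $t_j$.
\end{itemize}
\end{lem}

\begin{proof}
A reduced DNF with root $\wedge$ is a monomial, which gives (a). The join in (b) lists the members of $\Min(t_1),\dots,\Min(t_h)$ together. It is reduced if and only if no member of one list contains a member of another.
\end{proof}

\example
Let $a,b,c$ be constants. Modulo $\Rd$, the equation $a\wedge(b\vee c)\asym x\vee y$ is solved by $\{x\mapsto a\wedge b,\ y\mapsto a\wedge c\}$. The equation $a\wedge(b\vee c)\asym x\wedge y$ has no solution, because its left-hand side is not equivalent to a monomial.

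\section{Disunification}

\begin{defn}
A \emph{disunification problem} modulo a theory $E$ is a finite set of equations $s\approx^?t$ and disequations $s\not\approx^?t$. A substitution $\sigma$ solves it if $\sigma(s)\approx_E\sigma(t)$ holds for each equation and fails for each disequation.
\end{defn}

This problem is decidable whenever $E$ is the equational theory of a finite algebra $A$ with a finite signature. Indeed, take a solution of a problem with $m$ disequations. For each disequation, choose an assignment of the atoms in $A$ that separates its two instantiated sides. Identifying the new atoms on which all $m$ assignments agree gives a solution with at most $|A|^m$ new atoms. The finitely many term functions of these atoms and the constants can be searched.

\example
Modulo $\DL$, the problem $\{x\leq y,\ x\not\approx^?y\}$ is solved by $\{x\mapsto v_1\wedge v_2,\ y\mapsto v_1\}$. A problem with neither constants nor disequations is always solved by mapping all its variables to a single one.

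\section{A two-element algebra for which disunification is decidable whereas asymmetric unification is undecidable}

\subsection{Disunification}

\begin{thm}\label{thm:dis}
Disunification modulo $\DL$ is in NEXPTIME. For problems without constants it is NP-complete.
\end{thm}

\begin{proof}
Let the problem have $m$ disequations and the set of constants $C$. Put $h=\max(m,2)$ and take variables $v_1,\dots,v_h$. For $J\subseteq\{1,\dots,m\}$ let
\[
\delta(J)=\bigvee_{j\in J}v_j\ \vee\bigvee_{1\leq i<j\leq h}(v_i\wedge v_j),
\]
where the first join is left out if $J$ is empty.

Given a solution $\sigma$, choose for each $j\leq m$ a point $S_j$ that satisfies exactly one side of the $j$th instantiated disequation. Replace each new atom $v$ by $\delta(\{j: v\in S_j\})$. The equations remain valid, and the point $(S_j\cap C)\cup\{v_j\}$ now separates the sides of the $j$th disequation. So it suffices to guess a nonconstant monotone truth table over $C\cup\{v_1,\dots,v_h\}$ for each variable. The guess can be checked in exponential time.

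Suppose $C=\emptyset$. From a solution, the points $S_j$ give Boolean assignments $b_1,\dots,b_m$ of the problem's variables such that $b_j$ satisfies all equations and the $j$th disequation. Conversely, given such assignments, map each variable $x$ to $\delta(\{j:b_j(x)=1\})$. At the point $\{v_j\}$, $j\leq m$, the variables take the values $b_j$. At every other subset of $\{v_1,\dots,v_h\}$ they all take the same value, and then every equation holds. This is a solution, so the problem is in NP.

Hardness is the known hardness of inequivalence of monotone formulas~\cite{BHR}. Given a CNF formula in $x_1,\dots,x_n$, replace each $\neg x_i$ by a variable $x_i'$ to get a term $f$. Put $s=f\wedge\bigwedge_i(x_i\vee x_i')$ and $t=\bigvee_i(x_i\wedge x_i')$. Then $s\wedge t\not\approx^?s$ is solvable if and only if the formula is satisfiable.
\end{proof}

\subsection{Asymmetric Unification}

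Let $t_*$ be the following irreducible term in nine variables:
\begin{align*}
t_*={}&(p_0\wedge p_1\wedge q_0\wedge q_1)\ \vee\ u_0\vee u_1\vee w_0\vee w_1\\
&\vee(k\wedge p_0)\vee(k\wedge p_1)\vee(k\wedge q_0)\vee(k\wedge q_1).
\end{align*}

\begin{thm}\label{thm:main}
Asymmetric unification modulo $\Rd$ is r.e.-complete, and hence undecidable. This holds already for problems without constants whose only asymmetric equation is $y\asym t_*$.
\end{thm}

The solvable problems are recursively enumerable, since a candidate solution can be checked. For hardness we reduce from periodic tiling. A \emph{tiling system} $\mathcal D=(D,H,V)$ consists of a finite nonempty set $D$ and relations $H,V\subseteq D\times D$. A \emph{periodic tiling} is a map $\tau:\Z_m\times\Z_n\to D$, for some $m,n\geq1$, such that for all $i,j$
\[
(\tau(i,j),\tau(i+1,j))\in H\qquad\text{and}\qquad(\tau(i,j),\tau(i,j+1))\in V.
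\]
By the theorem of Gurevich and Koryakov~\cite{GK}, the set of tiling systems that have a periodic tiling is r.e.-complete (see also~\cite[Theorem~2.24]{AK}).

Fix $\mathcal D$. The letters $\alpha,\beta$ range over $\{0,1\}$, and $\bar\alpha=1-\alpha$. Besides $y$ and the variables of $t_*$, we use a variable $z_d^{\alpha\beta}$ for each $d\in D$ and all $\alpha,\beta$. The problem $\Gamma_{\mathcal D}$ consists of $y\asym t_*$ and the following symmetric equations, for all $\alpha,\beta$:
\begin{gather}
k\wedge p_0\wedge p_1\leq u_0,\qquad k\wedge q_0\wedge q_1\leq w_0,\label{e:start}\\
u_\alpha\leq k,\qquad w_\beta\leq k,\label{e:k}\\
u_\alpha\wedge p_\alpha\leq u_{\bar\alpha},\qquad w_\beta\wedge q_\beta\leq w_{\bar\beta},\label{e:step}\\
u_\alpha\wedge w_\beta\leq\bigvee_{d\in D}z_d^{\alpha\beta},\label{e:cell}\\
z_d^{\alpha\beta}\wedge z_{d'}^{\bar\alpha\beta}\leq p_{\bar\alpha}\vee q_\beta\qquad\text{for all }(d,d')\notin H,\label{e:hor}\\
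z_d^{\alpha\beta}\wedge z_{d'}^{\alpha\bar\beta}\leq p_\alpha\vee q_{\bar\beta}\qquad\text{for all }(d,d')\notin V.\label{e:ver}
\end{gather}

The variables $p_\alpha$ and $q_\beta$ stand for four disjoint blocks of atoms. The monomials of $u_\alpha$ are the columns of parity $\alpha$, those of $w_\beta$ are the rows of parity $\beta$, and a cell is the union of a column and a row. By \eqref{e:hor} and \eqref{e:ver}, two cells with incompatible tiles must together cover one of two specified blocks, which neighbouring cells cannot do. The variable $k$ keeps the first summand of $t_*$ from being absorbed by the others.

\begin{lem}\label{lem:complete}
If $\mathcal D$ has a periodic tiling, then $\Gamma_{\mathcal D}$ has a solution.
\end{lem}

\begin{proof}
By repeating the tiling $\tau$ we may assume that its domain is $\Z_N\times\Z_N$ with $N$ even and $N\geq4$. Elements of $\Z_N$ then have a parity, and $\equiv$ denotes congruence modulo $2$. Take distinct new variables $c$, $a_i$ and $b_j$ for $i,j\in\Z_N$, and put
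\begin{align*}
P_\alpha&=\{a_i:i\equiv\alpha\}, & P&=P_0\cup P_1, & E_i&=\{c\}\cup(P\setminus\{a_i,a_{i+1}\}),\\
Q_\beta&=\{b_j:j\equiv\beta\}, & Q&=Q_0\cup Q_1, & G_j&=\{c\}\cup(Q\setminus\{b_j,b_{j+1}\}).
\end{align*}
Define $\sigma$ by
\[
k\mapsto c,\quad p_\alpha\mapsto\bigwedge P_\alpha,\quad q_\beta\mapsto\bigwedge Q_\beta,\quad
u_\alpha\mapsto\bigvee_{i\equiv\alpha}\bigwedge E_i,\quad w_\beta\mapsto\bigvee_{j\equiv\beta}\bigwedge G_j,
\]
and $y\mapsto\sigma(t_*)$. Let $\sigma(z_d^{\alpha\beta})$ be the join of the monomials $\bigwedge(E_i\cup G_j)$ with $i\equiv\alpha$, $j\equiv\beta$ and $\tau(i,j)=d$. If there is no such pair $(i,j)$, let it be $\bigwedge(P\cup Q)$.

We first check that $\sigma(t_*)$ is a reduced DNF. Its sets of atoms are $P\cup Q$ and the sets $E_i$, $G_j$, $\{c\}\cup P_\alpha$ and $\{c\}\cup Q_\beta$. The first is incomparable with the others, because each of those contains $c$ and is disjoint from $P$ or from $Q$. Each of the others meets exactly one of $P$ and $Q$, so by symmetry it remains to compare those that meet $P$. The $E_i$ are distinct and have the same size, and $P_0$ and $P_1$ are disjoint. Finally, each $E_i$ omits an element of both $P_0$ and $P_1$ and, as $N\geq4$, contains an element of both. So it is incomparable with $\{c\}\cup P_0$ and with $\{c\}\cup P_1$.

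Equations \eqref{e:start}, \eqref{e:k} and \eqref{e:cell} are immediate. For \eqref{e:step}, let $i\equiv\alpha$. Then
\[
E_i\cup P_\alpha=\{c\}\cup(P\setminus\{a_{i+1}\})\supseteq E_{i+1}
\]
and $i+1\equiv\bar\alpha$. Rows are treated in the same way.

For \eqref{e:hor}, suppose that a point $S$ satisfies $\sigma(z_d^{\alpha\beta})$ and $\sigma(z_{d'}^{\bar\alpha\beta})$ but contains neither $P_{\bar\alpha}$ nor $Q_\beta$. We have to show that $(d,d')\in H$. Since $S\not\supseteq P\cup Q$, we have
\[
S\supseteq E_i\cup G_j\cup E_{i'}\cup G_{j'}
\]
for some $i\equiv\alpha$, $i'\equiv\bar\alpha$ and $j\equiv j'\equiv\beta$ with $\tau(i,j)=d$ and $\tau(i',j')=d'$. The only element of $Q_\beta$ missing from $G_j$ is $b_j$, and the only one missing from $G_{j'}$ is $b_{j'}$. As $S\not\supseteq Q_\beta$, we get $j'=j$. The only element of $P_{\bar\alpha}$ missing from $E_i$ is $a_{i+1}$, and the only one missing from $E_{i'}$ is $a_{i'}$. As $S\not\supseteq P_{\bar\alpha}$, we get $i'=i+1$. Hence $(d,d')\in H$. Exchanging rows and columns gives \eqref{e:ver}.
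\end{proof}

An arbitrary solution need not look like this one. For instance, monomials of $\sigma(u_\alpha)$ may contain atoms from all four blocks and from outside them. The next proof finds a tiling among the monomials that do not.

\begin{lem}\label{lem:sound}
If $\Gamma_{\mathcal D}$ has a solution, then $\mathcal D$ has a periodic tiling.
\end{lem}

\begin{proof}
Let $\sigma$ be a solution. All subterms of $\sigma(t_*)$ are irreducible. By Lemma~\ref{lem:irr}(a), applied to the five meets in $t_*$, the values of $k,p_0,p_1,q_0,q_1$ are monomials with pairwise disjoint sets of atoms $K,P_0,P_1,Q_0,Q_1$. Put $P=P_0\cup P_1$ and $Q=Q_0\cup Q_1$.

Call $(\alpha,E)$ a \emph{column} if $E\in\Min(\sigma(u_\alpha))$ and $E\subseteq K\cup P$. There are finitely many columns. There is at least one, because $K\cup P\models\sigma(u_0)$ by \eqref{e:start}. Let $(\alpha,E)$ be a column. By Lemma~\ref{lem:irr}(b), applied to the nine summands of $t_*$, the set $E$ contains neither $K\cup P_0$ nor $K\cup P_1$. By \eqref{e:k} it contains $K$. Therefore
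\[
E\not\supseteq P_0\qquad\text{and}\qquad E\not\supseteq P_1 .
\]
By \eqref{e:step}, $E\cup P_\alpha\models\sigma(u_{\bar\alpha})$. Choose $E'\in\Min(\sigma(u_{\bar\alpha}))$ with $E'\subseteq E\cup P_\alpha$. Then $(\bar\alpha,E')$ is again a column, which we call the successor of $(\alpha,E)$.

The successor map has a cycle. Thus there are $m\geq1$ and columns $(\alpha_i,E_i)$, $i\in\Z_m$, with
\[
\alpha_{i+1}=\bar\alpha_i\qquad\text{and}\qquad E_{i+1}\subseteq E_i\cup P_{\alpha_i}.
\]
In the same way we obtain $n\geq1$ and pairs $(\beta_j,G_j)$, $j\in\Z_n$, such that $G_j\in\Min(\sigma(w_{\beta_j}))$, $G_j\subseteq K\cup Q$, $G_j$ contains neither $Q_0$ nor $Q_1$, and
\[
\beta_{j+1}=\bar\beta_j\qquad\text{and}\qquad G_{j+1}\subseteq G_j\cup Q_{\beta_j}.
\]
By \eqref{e:cell}, for each $(i,j)$ we can choose $\tau(i,j)\in D$ with $E_i\cup G_j\models\sigma\bigl(z_{\tau(i,j)}^{\alpha_i\beta_j}\bigr)$.

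We claim that $\tau$ is a periodic tiling. Fix $(i,j)$ and write $\alpha=\alpha_i$, $\beta=\beta_j$, $d=\tau(i,j)$ and $d'=\tau(i+1,j)$. The point $S=E_i\cup E_{i+1}\cup G_j$ satisfies $\sigma(z_d^{\alpha\beta}\wedge z_{d'}^{\bar\alpha\beta})$. Since $K,P_0,P_1,Q_0,Q_1$ are disjoint, the inclusions above give
\[
S\cap P_{\bar\alpha}=E_i\cap P_{\bar\alpha}\neq P_{\bar\alpha}\qquad\text{and}\qquad S\cap Q_\beta=G_j\cap Q_\beta\neq Q_\beta .
\]
So $S$ does not satisfy $\sigma(p_{\bar\alpha}\vee q_\beta)$, and \eqref{e:hor} forces $(d,d')\in H$. Likewise, the point $E_i\cup G_j\cup G_{j+1}$ contains neither $P_\alpha$ nor $Q_{\bar\beta}$, and \eqref{e:ver} forces $(\tau(i,j),\tau(i,j+1))\in V$.
\end{proof}

Since $\Gamma_{\mathcal D}$ is computable from $\mathcal D$, Lemmas~\ref{lem:complete} and~\ref{lem:sound} prove Theorem~\ref{thm:main}.

\example
Let $D=\{0,1\}$ and $H=V=\{(0,1),(1,0)\}$, and take the checkerboard tiling with $N=4$. Writing meets by juxtaposition, the solution of Lemma~\ref{lem:complete} has
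\[
p_0\mapsto a_0a_2,\quad p_1\mapsto a_1a_3,\quad u_0\mapsto ca_2a_3\vee ca_0a_1,\quad u_1\mapsto ca_0a_3\vee ca_1a_2 .
\]
Column $0$ is $ca_2a_3$. Together with its right neighbour $ca_0a_3$ it still omits $a_1$. Together with the other odd column $ca_1a_2$ it covers $P_1$, so \eqref{e:hor} with $\alpha=0$ places no condition on that pair.

\subsection{Ground Asymmetric Unification}

In the ground version of the problem, considered in~\cite{RGN}, a solution may use only the constants of the input. For exclusive or with a homomorphism, Lynch et al.~\cite{Lynch} reduce the unrestricted version to the ground version by adding one constant. For $\DL$ no computable number of added constants is enough.

\begin{cor}
Ground asymmetric unification modulo $\Rd$ is decidable. There is no computable function $g$ such that every solvable problem of size $n$ has a solution with at most $g(n)$ new atoms.
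\end{cor}

\begin{proof}
The ground version is decided by trying all reduced DNFs over the given constants. With a function $g$ as stated, the same search would decide the problem of Theorem~\ref{thm:main}.
\end{proof}

\section{The same theory under every other ordering}

In~\cite[Section~8]{RGN}, reversing the rules of a system removes the hardness of asymmetric unification. To rule this out for $\DL$ we determine the irreducible terms of all its presentations. These might include presentations that use distributivity to factor terms rather than to expand them.

\begin{lem}\label{lem:two}
The irreducible terms of any presentation of $\DL$ are either exactly the reduced DNFs or exactly the reduced CNFs.
\end{lem}

\begin{proof}
Every presentation has the following properties.
\begin{itemize}
\item[(i)] Every term is $\DL$-equivalent to exactly one irreducible term up to $AC$.
\item[(ii)] Variables are irreducible, and the irreducible terms are closed under $AC$-equality and under taking subterms.
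\item[(iii)] If an instance of $t$ is irreducible, then so is $t$.
\end{itemize}
By (i) and (ii), the terms $x\wedge x$, $x\vee x$, $x\vee(x\wedge y)$ and $x\wedge(x\vee y)$ are reducible, since they are equivalent to $x$.

Suppose that $x\wedge(y\vee z)$ is reducible. Then all left-hand sides of $\Rd$ are reducible. By (ii) and (iii), every irreducible term is a reduced DNF. Each $\DL$-class contains an irreducible term and, up to $AC$, only one reduced DNF. So every reduced DNF is irreducible. Dually, if $x\vee(y\wedge z)$ is reducible, then the irreducible terms are the reduced CNFs.

It remains to show that $x\wedge(y\vee z)$ and $x\vee(y\wedge z)$ cannot both be irreducible. Assume they are, and let $t$ be an irreducible term equivalent to the majority term
\[
(x\wedge y)\vee(x\wedge z)\vee(y\wedge z).
\]
The only atoms of $t$ are $x,y,z$. Otherwise, replacing a further atom by a new variable would give an equivalent term that is irreducible by (iii) and not $AC$-equal to $t$. Permuting $x,y,z$ in $t$ also gives an equivalent irreducible term, so $t$ is invariant under these permutations up to $AC$.

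The term $t$ is not a variable. Both our assumption and the majority function are self-dual, so we may suppose that $t$ is $t_1\vee\dots\vee t_h$, where $h\geq2$ and no $t_i$ has root $\vee$. By (ii), the join of any nonempty subfamily of the $t_i$ is irreducible. By (i), the join of a proper subfamily is therefore not equivalent to $t$.

Each $t_i$ is satisfied by $\{x,y,z\}$ and by no point with fewer than two elements. So it is determined, up to equivalence, by which of the three pairs $\{x,y\}$, $\{x,z\}$, $\{y,z\}$ satisfy it. No $t_i$ is satisfied by all three, as it would be equivalent to $t$. Suppose some $t_i$ is satisfied by exactly two. By invariance there is such a summand for each of the three choices of two pairs. Two of these three summands already have a join equivalent to $t$, which is impossible.

Hence each $t_i$ is satisfied by at most one pair. Since $\{x,y\}$ and $\{x,z\}$ satisfy $t$, one summand is equivalent to $x\wedge y$ and another to $x\wedge z$. Their join is irreducible, has root $\vee$, and is equivalent to the irreducible term $x\wedge(y\vee z)$. This contradicts (i).
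\end{proof}

\begin{thm}\label{thm:every}
Let $R$ be any $AC$-convergent presentation of $\DL$ over $\{\wedge,\vee\}$. Asymmetric unification modulo $R$ is r.e.-complete, already for problems without constants that have a single, fixed asymmetric equation.
\end{thm}

\begin{proof}
Solvability depends on $R$ only through its irreducible terms. By Lemma~\ref{lem:two}, these are the irreducible terms of $\Rd$ or those of $\Rc$. In the first case apply Theorem~\ref{thm:main}. In the second, exchange $\wedge$ and $\vee$ throughout $\Gamma_{\mathcal D}$.
\end{proof}

\section{Right-hand sides for which asymmetric unification is decidable}

The term $t_*$ contains both lattice operations. This cannot be avoided, even with constants and any number of asymmetric equations.

\begin{thm}\label{thm:one}
Modulo any $AC$-convergent presentation of $\DL$ over $\{\wedge,\vee\}$, asymmetric unification with free constants is decidable for problems in which one of the two symbols occurs in no right-hand side of an asymmetric equation.
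\end{thm}

\begin{proof}
By Lemma~\ref{lem:two} and duality it suffices to consider $\Rd$. Lemmas~\ref{lem:meet} and~\ref{lem:join} in the appendices give computable bounds on the number of new atoms in the two cases.
\end{proof}

We do not know whether asymmetric unification is decidable for the theory of another two-element algebra, that of Boolean rings, which extends exclusive or by conjunction.

\appendix

\section{Asymmetric Unifiability with Meets as Right-Hand Sides}

\begin{appxlem}\label{lem:meet}
Let $\Gamma$ be a problem with $n$ variables in which $\vee$ occurs in no right-hand side of an asymmetric equation. If $\Gamma$ is solvable modulo $\Rd$, then it has a solution with at most $2^n$ new atoms.
\end{appxlem}

\begin{proof}
Let $\sigma$ be a normalized solution. Let $X_0$ be the set of variables that occur below $\wedge$ in the right-hand side of an asymmetric equation. By Lemma~\ref{lem:irr}(a), $\sigma(x)$ is a monomial for each $x\in X_0$. Call two new atoms equivalent if, for each $x\in X_0$, both or neither of them occur in $\sigma(x)$. There are at most $2^n$ classes. Replace each new atom by a fixed representative of its class and normalize, obtaining $\sigma'$.

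All equations remain valid modulo $\DL$. For $x\in X_0$, the term $\sigma'(x)$ is a monomial whose atoms all occur in $\sigma(x)$. So the disjointness required by Lemma~\ref{lem:irr}(a) is preserved. Right-hand sides that are single atoms stay irreducible because $\sigma'$ is normalized.
\end{proof}

\section{Asymmetric Unifiability with Joins as Right-Hand Sides}

Identifying atoms can make a join reducible, so this case needs a different construction. The next lemma is a form of a standard fact about the frames of Medvedev's logic (cf.~\cite{MSS}).

\begin{appxlem}\label{lem:cube}
Let $(\Theta,\leq)$ be a finite poset with least element $\bot$ and greatest element $\top$. There is a monotone map $\varphi$ from the subsets of $\Theta$ to $\Theta$ such that $\varphi(\emptyset)=\bot$, $\varphi(\Theta)=\top$, and, whenever $\theta\leq\varphi(U)$, there is $U_0\subseteq U$ with $\varphi(U_0)=\theta$.
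\end{appxlem}

\begin{proof}
If $\Theta\setminus U$ is a chain, possibly empty, let $\varphi(U)$ be the least element of $(\Theta\setminus U)\cup\{\top\}$. Otherwise let $\varphi(U)=\bot$. This map has the stated values at $\emptyset$ and $\Theta$, and it is monotone because subsets of chains are chains. Let $\theta\leq\varphi(U)$. In the first case $(\Theta\setminus U)\cup\{\theta\}$ is a chain with least element $\theta$, so take $U_0=U\setminus\{\theta\}$. In the second case $\theta=\bot$, so take $U_0=U$.
\end{proof}

\begin{appxlem}\label{lem:join}
Let $\Gamma$ be a problem with $n$ variables and $r$ constants in which $\wedge$ occurs in no right-hand side of an asymmetric equation. If $\Gamma$ is solvable modulo $\Rd$, then it has a solution with at most $2^{n2^r}$ new atoms.
\end{appxlem}

\begin{proof}
Let $X$ and $C$ be the sets of variables and constants of $\Gamma$, and let $\sigma$ be a normalized solution with set of new atoms $W$. The \emph{type} of $B\subseteq W$ is
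\[
\tp(B)=\{(x,A): x\in X,\ A\subseteq C,\ A\cup B\models\sigma(x)\}.
\]
The map $\tp$ is monotone. The set $\Theta$ of all types, ordered by inclusion, has at most $2^{n2^r}$ elements, the least being $\tp(\emptyset)$ and the greatest $\tp(W)$. Take $\varphi$ from Lemma~\ref{lem:cube}, and regard the elements of $\Theta$ as new variables. For $x\in X$ let $\sigma'(x)$ be the reduced DNF over $C\cup\Theta$ such that
\[
A\cup U\models\sigma'(x)\iff(x,A)\in\varphi(U)\qquad(A\subseteq C,\ U\subseteq\Theta).
\]
It exists because the condition on the right is monotone in $A$ and $U$, fails for $A=U=\emptyset$, and holds for $A=C$ and $U=\Theta$. Induction on a term $t$ over $X\cup C$ shows that
\begin{equation}\label{e:transfer}
A\cup U\models\sigma'(t)\iff A\cup B\models\sigma(t)\qquad\text{whenever }\varphi(U)=\tp(B).
\end{equation}
Every $\varphi(U)$ is a type, so $\sigma'$ satisfies all equations of $\Gamma$ modulo $\DL$.

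It remains to check the condition of Lemma~\ref{lem:irr}(b). Let $\ell$ and $\ell'$ be the atoms at two different positions in the right-hand side of an asymmetric equation, and let $A\cup U\in\Min(\sigma'(\ell))$. Choose $B$ with $\tp(B)=\varphi(U)$. By \eqref{e:transfer}, $A\cup B\models\sigma(\ell)$, so there are $A_0\subseteq A$ and $B_0\subseteq B$ with $A_0\cup B_0\in\Min(\sigma(\ell))$. Since $\sigma$ is a solution, this point does not satisfy $\sigma(\ell')$. Now $\tp(B_0)\subseteq\varphi(U)$, so there is $U_0\subseteq U$ with $\varphi(U_0)=\tp(B_0)$. By \eqref{e:transfer}, the point $A_0\cup U_0$ satisfies $\sigma'(\ell)$ but not $\sigma'(\ell')$. By minimality it equals $A\cup U$. Thus no member of $\Min(\sigma'(\ell))$ satisfies $\sigma'(\ell')$, and $\sigma'$ is a solution.
\end{proof}

\end{document}
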